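\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cm}[1]{\overline{\mathbf{#1}}}
\newcommand{\En}{\mathcal{E}}

\title{Eigenvalues of Non-symmetric\\ Discrete Trigonometric Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The spectra of the eight non-symmetric discrete trigonometric transforms (DTT), that is, the DCT and DST of types 2, 3, 6, and 7, are analyzed. For every order $n\ge2$, each orthonormal transform is proved to have $n$ distinct eigenvalues, with an explicit bound on their separation. This settles the conjecture of Cariolaro, Erseghe, and Kraniauskas on the orthonormal DCT$_{(2)}$. For the non-normalized transforms every eigenspace is proved to be one-dimensional, although for six types Jordan blocks are not excluded. The arguments of the eigenvalues follow an explicit triangular density on two opposite quarter circles. It gives the number of eigenvalues in any sector with error $O(\log^2 n)$ in the orthonormal case and $O(\sqrt n)$ in the non-normalized case. In the orthonormal case the largest error is at least of order $\log n$.
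\end{abstract}

\begin{IEEEkeywords}
Discrete cosine transforms, discrete sine transforms, simple spectrum, eigenvalue distribution
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} family of Discrete Trigonometric Transforms (DTT) consists of eight cosine transforms (DCT) and eight sine transforms (DST) \cite{Strang1999,Puschel2003,Britanak2010}. Each is given by an $n\times n$ matrix and has a non-normalized and an orthonormal version. Fractional powers of these matrices are defined through their eigenvalues and eigenvectors, so it matters whether the eigenvalues are repeated.

The matrices of types 1, 4, 5, and 8 are symmetric. This paper concerns the remaining types 2, 3, 6, and 7, which include the DCT$_{(2)}$ used in image coding. Four of them are defined in Table~\ref{tab-def}. The other four are their transposes, and have the same eigenvalues with the same algebraic and geometric multiplicities.

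The symmetric case is well understood. Type 1 was treated by Pei and Yeh \cite{Pei2001}, and type 4 by Tseng \cite{Tseng2002}. Pei and Ding \cite{Pei2004} obtained types 4 and 8 from the offset Discrete Fourier Transform (DFT) whose two offsets have an integer sum. Bagheri Bardi, Dakovi\'c, Yazdanpanah, and Stankovi\'c \cite{Bardi2023} found the eigenvalues and multiplicities of all eight symmetric non-normalized DTT. Their method uses the fact that the square of the matrix is scalar on a subspace of codimension at most four. At most six distinct eigenvalues occur.

For the non-symmetric types the row and column grids differ by half a sample, and the square is far from scalar. Cariolaro, Erseghe, and Kraniauskas \cite{Cariolaro2002}, in their work on fractional powers of the orthonormal DCT$_{(2)}$, conjectured that its eigenvalues are distinct. The conjecture is recorded in \cite{Bardi2023} for non-symmetric DTT in general. We are not aware of an earlier proof for any of these types.

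We prove the conjecture for all eight orthonormal types and all orders. For the eight non-normalized types we show that all geometric multiplicities equal one. Together with \cite{Bardi2023}, this gives the geometric multiplicities for all sixteen non-normalized DTT. We do not obtain closed forms for the individual eigenvalues, but we locate them asymptotically, with error bounds.

Several known ideas are used. The difference operator of Section~\ref{sec-energy} is a form of Gr\"unbaum's tridiagonal matrix commuting with the DFT \cite{Grunbaum1982}, extended to shifted grids in \cite{Clary2003}. Here it gives two different quadratic forms on the input and the output, and the new observation is that they are strictly ordered on vectors with first entry zero. Deducing simplicity from a monotonicity argument that forbids a zero at the origin has a precedent for fractional Schr\"odinger operators \cite{Frank2016}. The asymptotic part uses the low numerical rank of matrices with displacement structure \cite{Beckermann2017}. The fact that blocks of the DFT matrix are nearly partial isometries is known from \cite{Edelman1998,Zhu2017}. The forms of these tools that we need are proved below.

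\begin{table}[tb]
\centering
\caption{Non-symmetric non-normalized DTT, $0\le k,l\le n-1$}
\label{tab-def}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccccc}
\toprule
Type & $a_{kl}$ & $\varphi$ & $x_0$ & $N$ & Transpose\\
\midrule
DCT$_{(2)}$ & $\cos\frac{k(2l+1)\pi}{2n}$ & $\cos$ & $0$ & $n$ & DCT$_{(3)}$\\[1.5ex]
DCT$_{(6)}$ & $\cos\frac{k(2l+1)\pi}{2n-1}$ & $\cos$ & $0$ & $n-\frac12$ & DCT$_{(7)}$\\[1.5ex]
DST$_{(3)}$ & $\sin\frac{(2k+1)(l+1)\pi}{2n}$ & $\sin$ & $\frac12$ & $n$ & DST$_{(2)}$\\[1.5ex]
DST$_{(7)}$ & $\sin\frac{(2k+1)(l+1)\pi}{2n+1}$ & $\sin$ & $\frac12$ & $n+\frac12$ & DST$_{(6)}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec-results} states the results. Sections~\ref{sec-energy}, \ref{sec-powers}, and \ref{sec-traces} prepare an energy inequality, a formula for the fourth power, and two traces. The proofs are completed in Section~\ref{sec-proofs}. The statements on multiplicities need only Section~\ref{sec-energy}.

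\section{Results}
\label{sec-results}
Let $n\ge 2$. Each matrix $\m A=(a_{kl})$ of Table~\ref{tab-def} has the form
\begin{gather*}
a_{kl}=\varphi(\theta x_ky_l),\\
\theta=\frac{\pi}{N},\qquad x_k=x_0+k,\qquad y_l=x_l+\frac12 .
\end{gather*}
The last column node $y_{n-1}$ equals $N$ for the DCT$_{(6)}$ and DST$_{(3)}$, and $N-\frac12$ for the DCT$_{(2)}$ and DST$_{(7)}$.

Let $\m P=\diag(p_k)$ and $\m Q=\diag(q_l)$, where $p_k=\frac12$ if $x_k=0$, $q_l=\frac12$ if $y_l=N$, and all other weights are $1$. Put
\begin{equation*}
\m K_s=\sqrt{2/N}\,\m P^s\m A\m Q^s,\qquad 0\le s\le\tfrac12 .
\end{equation*}
Then $\m K_0$ is a scalar multiple of the non-normalized transform. The matrix $\m U=\m K_{1/2}$ is the usual orthonormal transform, with $\m U^T\m U=\m I$ \cite{Puschel2003,Britanak2010}. The three theorems below hold for the four types of Table~\ref{tab-def} and for their transposes.

\begin{theorem}
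\label{th-simple}
For every $n\ge2$, the orthonormal matrix $\m U$ has $n$ distinct eigenvalues. Any two of them satisfy
\begin{equation*}
|\lambda-\lambda'|>\frac{1}{4N^3}.
\end{equation*}
The real eigenvalues are those listed in Table~\ref{tab-real}.
\end{theorem}

For the DCT$_{(2)}$, the dependence on $n$ modulo $4$ goes back to \cite{Cariolaro2002}. It follows from simplicity and the sign of the determinant.

\begin{table}[tb]
\centering
\caption{Multiplicities for the non-symmetric orthonormal DTT}
\label{tab-real}
\begin{tabular}{cccc}
\toprule
$n \bmod 4$ & $\lambda=1$ & $\lambda=-1$ & Simple conjugate pairs\\
\midrule
$0$ & $0$ & $0$ & $n/2$\\
$1$ & $1$ & $0$ & $(n-1)/2$\\
$2$ & $1$ & $1$ & $(n-2)/2$\\
$3$ & $0$ & $1$ & $(n-1)/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}
\label{th-nonnorm}
For every $n\ge2$ and $0\le s\le\frac12$, every eigenspace of $\m K_s$ is one-dimensional. In particular, this holds for the non-normalized matrix $\m A$. The eigenvalues of $\m K_s$, repeated according to algebraic multiplicity, satisfy
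\begin{equation}
\label{moduli}
|\lambda_j|\ge1,\qquad \prod_{j=1}^n|\lambda_j|\le2 .
\end{equation}
\end{theorem}

For the DST$_{(6)}$ and DST$_{(7)}$ we have $\m K_0=\m U$, so the non-normalized matrices have distinct eigenvalues. For the other six non-normalized types we do not prove that the \emph{algebraic} multiplicities are one. Over the whole range of $s$ that stronger statement is false, as an example in Section~\ref{sec-nonnorm} shows.

To describe the location of the eigenvalues, let $\mu$ be the $\pi$-periodic function with
\begin{equation*}
\mu(\phi)=\frac2\pi\max\Big(0,\,1-\frac{4|\phi|}{\pi}\Big),\qquad |\phi|\le\frac\pi2 .
\end{equation*}
It is a probability density on the circle. For an arc $\Omega$, let $\nu(\m X,\Omega)$ be the number of eigenvalues of $\m X$ with argument in $\Omega$, counted with algebraic multiplicity. Put
\begin{equation*}
\Delta(\m X)=\sup_\Omega\Big|\nu(\m X,\Omega)-n\int_\Omega\mu(\phi)\,d\phi\Big| .
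\end{equation*}

\begin{theorem}
\label{th-law}
With absolute implied constants,
\begin{gather}
\frac{\log n}{4\pi}-O(1)\le\Delta(\m U)=O(\log^2n),\label{law-U}\\
\Delta(\m K_s)=O(\sqrt n),\qquad 0\le s\le\tfrac12.\label{law-K}
\end{gather}
In particular, $\Delta(\m A)=O(\sqrt n)$.
\end{theorem}

Thus all but $O(\log^2n)$ eigenvalues of $\m U$ lie within the angle $\pi/4$ of $1$ or $-1$. Let $\phi_1<\phi_2<\cdots$ be the arguments in $(0,\pi)$ of the eigenvalues of $\m U$. For $0\le\phi\le\pi/4$ we have $\int_0^\phi\mu=\frac14-\frac14(1-4\phi/\pi)^2$. Hence, for fixed $\varepsilon>0$, large $n$, and $1\le j\le(1-\varepsilon)n/4$, (\ref{law-U}) gives
\begin{equation*}
\phi_j=\frac\pi4\bigg(1-\sqrt{1-\frac{4j}{n}}\bigg)+O_\varepsilon\Big(\frac{\log^2n}{n}\Big).
\end{equation*}

\section{Energy inequality for transformation matrix}
\label{sec-energy}
Define the weight
\begin{equation*}
\rho(x)=\cos\theta x+\cos\frac\theta2 .
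\end{equation*}
It is even, decreases strictly on $[0,N]$, and vanishes at $N\pm\frac12$. For $\m v=[v_0,\dots,v_{n-1}]^T\in\mathbb C^n$ put
\begin{align*}
\En_x(\m v)&=\sum_{k=0}^{n-2}\rho(x_k+\tfrac12)\,|v_k+v_{k+1}|^2,\\
\En_y(\m v)&=\sum_{k=0}^{n-2}\rho(y_k+\tfrac12)\,|v_k+v_{k+1}|^2,\\
\kappa(\m v)^2&=\sum_{k=0}^{n-2}|v_k+v_{k+1}|^2 .
\end{align*}
For $k\le n-2$ we have $y_k+\frac12\le N-\frac12$, so all the weights are non-negative. Also $\frac34\le x_k+\frac34\le N-\frac34$, and therefore
\begin{align*}
\rho(x_k+\tfrac12)-\rho(y_k+\tfrac12)&=2\sin\frac\theta4\,\sin\big(\theta(x_k+\tfrac34)\big)\\
&\ge\frac1N\cdot\frac{3}{2N}.
\end{align*}
Here we used $\sin z\ge 2z/\pi$ on $[0,\pi/2]$. It follows that
\begin{equation}
\label{order}
0\le\En_y(\m v)\le\En_x(\m v)-\frac{3}{2N^2}\,\kappa(\m v)^2 .
\end{equation}
If $\m Q\ne\m I$, then $y_{n-1}=N$ and the last weight in $\En_y$ is zero. In that case $\En_y(\m v)$ does not depend on $v_{n-1}$. So, for all four types,
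\begin{equation}
\label{Qinv}
\En_y(\m Q^r\m v)=\En_y(\m v),\qquad r\in\mathbb R.
\end{equation}

\begin{lemma}
\label{lem-energy}
Let $\m f\in\mathbb C^n$ with $f_0=0$, and let $\m g=\sqrt{2/N}\,\m A\m Q\m f$. Then $\En_x(\m g)\le\En_y(\m f)$.
\end{lemma}

The proof occupies the rest of this section.

\subsection{Symmetry of the kernel}
For a function $u$ on $\mathbb R$ define
\begin{align*}
(\mathcal Hu)(x)={}&\rho(x+\tfrac12)\big(u(x)+u(x+1)\big)\\
&+\rho(x-\tfrac12)\big(u(x)+u(x-1)\big).
\end{align*}
We call the two summands the forward and the backward term. By the addition formulas, applying $\mathcal H$ in the variable $x$ multiplies $e^{i\theta xy}$ by
\begin{equation*}
2\cos\tfrac\theta2\,(1+\cos\theta x)(1+\cos\theta y)-2i\sin\tfrac\theta2\sin\theta x\sin\theta y .
\end{equation*}
This factor is symmetric in $x$ and $y$. Taking real and imaginary parts, we see that $\mathcal H$ has the same effect on $\varphi(\theta xy)$ whether it acts in $x$ or in $y$.

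Extend $\m g$ and $\m f$ to the real line by
\begin{align*}
g(x)&=\sqrt{2/N}\sum_{l=0}^{n-1}q_lf_l\,\varphi(\theta xy_l),\\
f(y)&=\sqrt{2/N}\sum_{k=0}^{n-1}p_kg_k\,\varphi(\theta x_ky).
\end{align*}
Then $g(x_k)=g_k$ by definition, and $f(y_l)=f_l$ because $\m U$ is orthogonal. The symmetry of the kernel gives
\begin{equation}
\label{green}
\sum_{k=0}^{n-1}p_k\,\overline{g_k}\,(\mathcal Hg)(x_k)=\sum_{l=0}^{n-1}q_l\,f_l\,\overline{(\mathcal Hf)(y_l)} .
\end{equation}

Both $f$ and $g$ are even about $0$ for the cosine types, and odd about $0$ for the sine types. Since $\theta Ny_l=\pi y_l$ and $\theta Nx_k=\pi x_k$, for all four types $g$ is odd about $N$ and $f$ is even about $N$.

\subsection{Left side}
Consider the first node. If $x_0=0$, its forward and backward terms are equal and $p_0=\frac12$. If $x_0=\frac12$, its backward term vanishes because $g$ is odd. In both cases it contributes exactly its forward term, with weight one.

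The forward term at the last node vanishes. Indeed, $x_{n-1}+\frac12$ is either $N-\frac12$, where $\rho=0$, or $N$, about which $g$ is odd.

The forward term at $x_k$ and the backward term at $x_{k+1}$ together contribute $\rho(x_k+\frac12)|g_k+g_{k+1}|^2$. Thus the left side of (\ref{green}) equals $\En_x(\m g)$.

\subsection{Right side}
The backward term at $y_0$ contributes nothing, since $f_0=0$. If $y_{n-1}=N$, both terms at the last node vanish because $\rho(N\pm\frac12)=0$. The same pairing then shows that the right side of (\ref{green}) equals $\En_y(\m f)$.

If $y_{n-1}=N-\frac12$, all $q_l$ equal $1$ and $f(N+\frac12)=f_{n-1}$. The right side is then
\begin{equation*}
\En_y(\m f)+2\rho(N)|f_{n-1}|^2 .
\end{equation*}
Since $\rho(N)<0$, Lemma~\ref{lem-energy} follows. \qed

\section{Fourth power of transformation matrix}
\label{sec-powers}
This section and the next serve only Theorem~\ref{th-law}, so $n$ may be assumed large. Put $L=\log^2n$. A bar denotes entrywise conjugation, and $\re\m X=(\m X+\m X^*)/2$ for a matrix $\m X$. All matrices below have spectral norm $O(1)$, and all implied constants are absolute.

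\subsection{Negligible matrices}
Write $\m X\equiv\m Y$ if $\m X-\m Y$ has rank $O(1)$. Write $\m X\approx\m Y$ if $\m X-\m Y$ is the sum of a matrix of rank $O(L)$ and a matrix of norm $O(1/n)$. Both relations are preserved by a bounded number of sums, products, transpositions, and conjugations. We use three elementary facts.

\begin{itemize}
\item[(a)] If $\m X\approx\m Y$, then $\trace\m X=\trace\m Y+O(L)$.
\item[(b)] If $\m X\approx\m Y$ are Hermitian, their quadratic forms differ by at most $C\|\m w\|^2/n$ on a subspace of codimension $O(L)$, namely the kernel of the low-rank part. By the min-max principle, for every $t$ the number of eigenvalues of $\m X$ above $t+C/n$ is at most the number of eigenvalues of $\m Y$ above $t$, plus $O(L)$.
\item[(c)] Let $\m X$ be Hermitian. If $\m X^2\approx\m X$, then by (b) all but $O(L)$ eigenvalues of $\m X$ are within $O(1/n)$ of $0$ or $1$. Rounding all eigenvalues gives an orthogonal projection $\m X_0\approx\m X$, of rank $\trace\m X+O(L)$. In the same way, $\m X^2\approx\m I$ gives a Hermitian $\m X_0\approx\m X$ with $\m X_0^2=\m I$.
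\end{itemize}

The next lemma is a simple instance of the principle in \cite{Beckermann2017}.

\begin{lemma}
\label{lem-rank}
Let $\m\Phi$ and $\m\Psi$ be unitary matrices of orders at most $n$. Suppose that, apart from $O(1)$ eigenvalues, their spectra lie in two arcs at distance at least $1/n$ from each other. If $\|\m Y\|=O(1)$ and $\m\Phi\m Y\equiv\m Y\m\Psi$, then $\m Y\approx\m 0$.
\end{lemma}

\begin{proof}
Diagonalize $\m\Phi$ and $\m\Psi$, with eigenvalues $\xi_k$ and $\zeta_l$, and discard the $O(1)$ exceptional rows and columns. The entries of $\m Y$ are then $r_{kl}/(\xi_k-\zeta_l)$, where $(r_{kl})$ has rank $O(1)$ and bounded entries.

Cut the first arc into $O(\log n)$ pieces whose lengths grow geometrically away from its two ends. This can be done so that each piece lies in a disc $|\xi-c|\le d/2$, where $d\ge1/n$ is the distance from $c$ to the second arc. For the rows belonging to one piece, expand
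\begin{equation*}
\frac1{\xi_k-\zeta_l}=-\sum_{j\ge0}\frac{(\xi_k-c)^j}{(\zeta_l-c)^{j+1}} .
\end{equation*}
The $j$-th term contributes a block of rank $O(1)$ with entries $O(n2^{-j})$. Keeping the terms with $j\le3\log_2n$ on every piece gives a matrix of rank $O(L)$. The remainder has entries $O(n^{-2})$, and hence norm $O(1/n)$.
\end{proof}

\subsection{Splitting of the transform}
Define
\begin{equation*}
\m G=\Big(\frac{e^{i\theta x_kx_l}}{\sqrt{2N}}\Big)_{k,l=0}^{n-1},\qquad \m D=\diag\big(e^{i\theta x_k/2}\big).
\end{equation*}
The matrix $\m G$ is symmetric. It is a block of a unitary offset DFT matrix of order $2N$, so $\|\m G\|\le1$. Let $\sigma=1$ for the cosine types and $\sigma=-i$ for the sine types. Then
\begin{equation}
\label{split}
\m U\equiv\m K_0=\m F+\cm F,\qquad \m F=\sigma\m D\m G .
\end{equation}

Let $\m T$ be the cyclic shift, $(\m T\m v)_k=v_{k-1}$ with indices modulo $n$. Comparing all columns except the last gives
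\begin{equation*}
\m D^2\m G\equiv\m G\m T,\qquad \m T\m D\equiv e^{-i\theta/2}\m D\m T .
\end{equation*}
Transposing the first relation, rearranging, and conjugating, we also get
\begin{equation*}
\m T\m G\equiv\m G\m D^{-2},\qquad \m T\cm G\equiv\cm G\m D^{2}.
\end{equation*}
For $j\in\{-1,0,1\}$ put $\m Y_j=\m G\m D^j\cm G$. The four relations imply
\begin{align}
\m D^2(\m G\m D^j\m G)&\equiv e^{-ij\theta/2}(\m G\m D^j\m G)\m D^{-2},\label{disp1}\\
\m D^2\m Y_j&\equiv e^{-ij\theta/2}\,\m Y_j\m D^2.\label{disp2}
\end{align}

Apart from $O(1)$ eigenvalues, $\m D^2$ has its arguments in $[\theta,\pi-\theta]$, and $e^{-ij\theta/2}\m D^{-2}$ has them in $[\theta-\pi,-\theta]$. So (\ref{disp1}) and Lemma~\ref{lem-rank} give
\begin{equation}
\label{nil}
\m G\m D^j\m G\approx\m 0 .
\end{equation}
Next, put $\m D'=e^{-ij\theta/4}\m D$ and $\m R=\m D\m Y_j-\m Y_j\m D'$. By (\ref{disp2}), $\m D\m R\equiv-\m R\m D'$. The spectra of $\m D$ and $-\m D'$ lie in the first and third quadrants, up to a rotation by $O(1/n)$. Lemma~\ref{lem-rank} gives $\m R\approx\m0$. Since $\|\m D-\m D'\|=O(1/n)$,
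\begin{equation}
\label{comm}
\m D\m Y_j\approx\m Y_j\m D .
\end{equation}

The matrix $\m\Pi=\m Y_0=\m G\cm G$ is Hermitian and Toeplitz, with entries
\begin{equation*}
\Pi_{kl}=\frac1{2N}\sum_{r=0}^{n-1}e^{i\theta x_r(k-l)} .
\end{equation*}
The list of the $2n$ numbers $\pm x_r$ differs from $2N$ consecutive points of $x_0+\mathbb Z$ by $O(1)$ insertions and deletions. Each point contributes a matrix of rank one, and the sum over $2N$ consecutive points is $\m I$. Also $\cm\Pi\m\Pi=\cm G\m G^2\cm G\approx\m0$ by (\ref{nil}). Therefore
\begin{equation}
\label{proj}
\m\Pi+\cm\Pi\equiv\m I,\qquad \m\Pi^2\approx\m\Pi .
\end{equation}

\subsection{Reduction to a weighted shift}
By (\ref{nil}), $\m F^2\approx\m0$. Expanding (\ref{split}), we obtain $\m U^4\approx(\m F\cm F)^2+(\cm F\m F)^2$. Now $\m F\cm F=\m D\m Y_{-1}$, and by (\ref{proj}) and (\ref{nil}),
\begin{align*}
\m Y_{-1}^2&=\m G\m D^{-1}\cm\Pi\m D^{-1}\cm G\\
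&\equiv\m G\m D^{-2}\cm G-(\m G\m D^{-1}\m G)\cm G\m D^{-1}\cm G\approx\m T\m\Pi .
\end{align*}
With (\ref{comm}) this gives $(\m F\cm F)^2\approx\m D^2\m T\m\Pi$, and so
\begin{equation}
\label{fourth}
\m U^4\approx\m W\m\Pi+\cm W\,\cm\Pi,\qquad \m W=\m D^2\m T .
\end{equation}
The matrix $\m W$ is a unitary weighted cyclic shift. Its eigenvalues are the $n$ distinct $n$-th roots of $\prod_ke^{i\theta x_k}$. We have $\m W\m\Pi\equiv\m\Pi\m W$, by (\ref{disp2}) with $j=0$ and because $\m\Pi$ is Toeplitz.

For an arc $\Omega$, let $\m E_\Omega$ be the spectral projection of $\m W$ onto the eigenvalues with argument in $\Omega$. The restrictions of $\m W$ to the range and to the kernel of $\m E_\Omega$ have spectra in two arcs at distance $2\sin(\pi/n)$. Lemma~\ref{lem-rank} gives $\m E_\Omega\m\Pi(\m I-\m E_\Omega)\approx\m0$. Subtracting the adjoint relation, we get, uniformly in $\Omega$,
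\begin{equation}
\label{commE}
\m E_\Omega\m\Pi\approx\m\Pi\m E_\Omega .
\end{equation}

\section{Traces}
\label{sec-traces}
\subsection{Trace over an arc}
Let $\tau$ be the $2\pi$-periodic function equal to $1-|t|/\pi$ on $[-\pi,\pi]$. Its Fourier coefficients are
\begin{equation*}
\hat\tau_0=\frac12,\qquad \hat\tau_m=\frac{2\sin^2(\pi m/2)}{\pi^2m^2}\quad(m\ne0).
\end{equation*}
We show that, uniformly in $\Omega$,
\begin{equation}
\label{tr-arc}
\trace(\m E_\Omega\m\Pi)=\frac n{2\pi}\int_\Omega\tau(t)\,dt+O(\log n).
\end{equation}

A unit eigenvector $\m u$ of $\m W$ with eigenvalue $e^{it}$ satisfies $u_k=e^{i(\theta x_k-t)}u_{k-1}$. Hence, for $0\le l\le l+m<n$,
\begin{equation*}
\overline{u_{l+m}}\,u_l=\frac1n\,e^{imt-i\theta m(x_l+(m+1)/2)} .
\end{equation*}
With $x_*=x_0+\frac{n-1}2$, summing geometric series gives, for $1\le m<n$,
\begin{gather*}
\sum_{l=0}^{n-1-m}\overline{u_{l+m}}\,u_l=e^{im(t-\theta x_*-\theta/2)}\,\frac{\sin\frac{\theta m(n-m)}2}{n\sin\frac{\theta m}2},\\
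\Pi_{l+m,l}=e^{im\theta x_*}\,\frac{\sin\frac{\theta mn}2}{2N\sin\frac{\theta m}2}.
\end{gather*}
Thus $\m u^*\m\Pi\m u=\sum_{|m|<n}b_{|m|}e^{im(t-\theta/2)}$, where $b_0=n/(2N)$ and
\begin{equation*}
b_m=\frac{\sin\frac{\theta mn}2\,\sin\frac{\theta m(n-m)}2}{2Nn\sin^2\frac{\theta m}2}.
\end{equation*}
Since $\theta n=\pi+O(1/n)$, the numerator is $\sin^2(\pi m/2)+O(m^2/n)$, and its modulus is at most $1$. Since $\sin^{-2}z=z^{-2}+O(1)$ on $(0,\pi/2]$, the reciprocal of the denominator is $2/(\pi m)^2+O(1/n)$. So $b_m=\hat\tau_m+O(1/n)$ for $0\le m<n$, and
\begin{equation*}
\m u^*\m\Pi\m u=\tau(t)+\sum_{0<|m|<n}\epsilon_me^{imt}+O(1/n),
\end{equation*}
where $\epsilon_m=O(1/n)$ does not depend on $t$.

Sum this over the eigenvalue arguments $t\in\Omega$, which form a progression with step $2\pi/n$. The first term gives $\frac n{2\pi}\int_\Omega\tau+O(1)$. As $|\sum_te^{imt}|\le1/|\sin(\pi m/n)|$, the second gives $O(\log n)$. This proves (\ref{tr-arc}).

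\subsection{Trace of the square}
For the lower bound in (\ref{law-U}) we need
\begin{equation}
\label{tr-square}
\trace\m U^2=\frac{8n}{\pi^2}+\frac{\log n}{\pi}+O(1).
\end{equation}
By (\ref{split}), $\trace\m U^2=2\trace(\m F\cm F)+2\re\trace\m F^2+O(1)$. First,
\begin{equation*}
\trace(\m F\cm F)=\frac1{2N}\Big|\sum_{k=0}^{n-1}e^{i\theta x_k/2}\Big|^2=\frac{4n}{\pi^2}+O(1).
\end{equation*}
Next, with $z_k=x_k+\frac14$ and $\alpha_k=\theta z_k\in(0,\pi)$,
\begin{equation*}
\trace\m F^2=\frac{e^{-i\theta/8}}{2N}\sum_{k=0}^{n-1}\gamma_k,\qquad \gamma_k=\sigma^2\sum_{l=0}^{n-1}e^{2i\alpha_kz_l}.
\end{equation*}
We have $z_{n-1}+\frac12=N\pm\frac14$, $z_0-\frac12=-\sigma^2/4$, and $e^{2i\alpha_kN}=i\sigma^2$. Hence
\begin{gather*}
\gamma_k=\frac{ie^{\pm i\alpha_k/2}-\sigma^2e^{-i\sigma^2\alpha_k/2}}{2i\sin\alpha_k},\\
\re\gamma_k=\frac14\Big(\csc\frac{\alpha_k}2+\sec\frac{\alpha_k}2\Big).
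\end{gather*}
The sums over $k$ of the cosecants and of the secants are each $\frac{2N}\pi\log n+O(n)$. Since $\sum_k|\gamma_k|=O(n\log n)$, replacing $e^{-i\theta/8}$ by $1$ changes the trace by $O(1)$. Therefore $\re\trace\m F^2=\frac1{2\pi}\log n+O(1)$, and (\ref{tr-square}) follows.

\section{Proofs for multiplicities and location of eigenvalues}
\label{sec-proofs}

\subsection{Eigenspaces for all scalings}
\label{sec-nonnorm}
We first prove Theorem~\ref{th-nonnorm}. The matrix
\begin{equation}
\label{inverse}
\m K_s^{-1}=\m Q^{1/2-s}\,\m U^T\m P^{1/2-s}
\end{equation}
has norm at most $1$, and its determinant has modulus at least $\frac12$. This gives (\ref{moduli}).

Suppose that $\m K_s\m v=\lambda\m v$ for an eigenvalue $\lambda$, and that $v_0=0$. Apply Lemma~\ref{lem-energy} to $\m f=\m Q^{s-1}\m v$. Since $\m P$ changes only the first entry,
\begin{equation*}
\m g=\m P^{-s}\m K_s\m v=\lambda\m v .
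\end{equation*}
The lemma, together with $|\lambda|\ge1$, (\ref{Qinv}), and (\ref{order}), gives
\begin{equation*}
\En_x(\m v)\le|\lambda|^2\En_x(\m v)\le\En_y(\m v)\le\En_x(\m v)-\frac{3\kappa(\m v)^2}{2N^2}.
\end{equation*}
So $\kappa(\m v)=0$, that is, $v_{k+1}=-v_k$ for all $k$. As $v_0=0$, we get $\m v=\m0$.

The map $\m v\mapsto v_0$ is therefore injective on every eigenspace. This proves Theorem~\ref{th-nonnorm}. \qed

\smallskip
To see that Jordan blocks can occur, take the DCT$_{(2)}$ with $n=3$. The characteristic polynomial of $\m A$ is $(z-\frac32)(z^2-\sqrt3)$, with three distinct real roots. By Table~\ref{tab-real}, proved next, $\m U$ has a pair of non-real eigenvalues. The discriminant of the characteristic polynomial of $\m K_s$ thus changes sign, and it vanishes for some $s\in(0,\frac12)$. For this $s$ there is a repeated eigenvalue with a one-dimensional eigenspace.

\subsection{Orthonormal case: distinct eigenvalues}
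An orthogonal matrix is diagonalizable over $\mathbb C$. By Theorem~\ref{th-nonnorm} with $s=\frac12$, $\m U$ has $n$ distinct eigenvalues.

Let $\lambda$ and $\lambda'$ be two of them, and let $\delta=|\lambda-\lambda'|$. The span of their eigenvectors contains a unit vector $\m w$ with $w_0=0$. The eigenvectors are orthogonal, so $\|\m U\m w-\lambda\m w\|\le\delta$. Write $\kappa=\kappa(\m w)$. By the Cauchy--Schwarz inequality, $|w_k|^2\le k\kappa^2$. Summing over $k$ gives
\begin{equation*}
1\le\frac{n(n-1)}2\,\kappa^2\le\frac{N^2}2\,\kappa^2 .
\end{equation*}

Apply Lemma~\ref{lem-energy} to $\m f=\m Q^{-1/2}\m w$, for which $\m g=\m P^{-1/2}\m U\m w$. With (\ref{Qinv}) and (\ref{order}) we get
\begin{equation*}
\En_x(\m w)-\En_x(\m g)\ge\frac{3\kappa^2}{2N^2}.
\end{equation*}
On the other hand, $\sqrt{\En_x}$ is a seminorm, and every $\m v$ satisfies $\En_x(\m v)\le2\kappa(\m v)^2\le8\|\m P^{1/2}\m v\|^2$. Since $\m P^{1/2}(\m g-\lambda\m w)=\m U\m w-\lambda\m w$,
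\begin{align*}
\En_x(\m w)-\En_x(\m g)&\le2\sqrt{\En_x(\m w)}\sqrt{\En_x(\m g-\lambda\m w)}\\
&\le8\kappa\delta .
\end{align*}
Consequently,
\begin{equation*}
\delta\ge\frac{3\kappa}{16N^2}\ge\frac{3\sqrt2}{16N^3}>\frac1{4N^3}.
\end{equation*}

It remains to find the real eigenvalues. Put $\beta_l=\theta y_l\in(0,\pi]$. Then $a_{kl}=\varphi(x_0\beta_l)R_k(\cos\beta_l)$, where $\varphi(x_0\beta_l)>0$ and $R_k$ is the Chebyshev polynomial of the first or the fourth kind. It has degree $k$ and a positive leading coefficient. The numbers $\cos\beta_l$ decrease with $l$, so the Vandermonde formula gives
\begin{equation*}
\det\m U=(-1)^{n(n-1)/2}.
\end{equation*}
Non-real eigenvalues form conjugate pairs with product $1$, and all eigenvalues are simple. Hence $-1$ is an eigenvalue exactly when $n\equiv2,3\pmod4$. The parity of $n$ then decides whether $1$ is an eigenvalue. This gives Table~\ref{tab-real} and proves Theorem~\ref{th-simple}. \qed

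\subsection{Orthonormal case: distribution}
Call an arc \emph{moderate} if its length lies in $[\pi/2,3\pi/2]$. The complement of a moderate arc is moderate, and every other arc is a difference or a disjoint union of two moderate arcs. So, to compare two measures of total mass $n$ on all arcs up to $O(L)$, it suffices to prove a one-sided bound on moderate arcs.

Let $\Omega$ be moderate, with midpoint $t_0$ and half-length $r$. Let $\Omega'$ have the same midpoint and half-length $r'=r+c/n$, and put
\begin{equation*}
h(\m X)=\re(e^{-it_0}\m X)-(\cos r')\,\m I .
\end{equation*}
An eigenvalue $e^{it}$ of a unitary $\m X$ corresponds to the eigenvalue $\cos(t-t_0)-\cos r'$ of $h(\m X)$. This number is at most $2$, is non-positive outside $\Omega'$, and is at least $c/(2n)$ on $\Omega$ for large $n$. The constants in the relations $\approx$ below do not depend on $t_0$ or $r'$. We can therefore fix $c$ so that $c/2$ exceeds the constant $C$ of fact (b) in both uses of $h$.

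\smallskip
\emph{Step 1: eigenvalues of $\m U^4$.}
By (\ref{proj}), (\ref{fourth}), and $\m W\m\Pi\equiv\m\Pi\m W$,
\begin{align*}
h(\m U^4)&\approx\m\Pi\,h(\m W)\,\m\Pi+\cm\Pi\,h(\cm W)\,\cm\Pi\\
&\preceq2\,\m\Pi\m E_{\Omega'}\m\Pi+2\,\overline{\m\Pi\m E_{-\Omega'}\m\Pi},
\end{align*}
where $\preceq$ is the order of Hermitian matrices and $-\Omega'=\{-t:t\in\Omega'\}$. By (\ref{proj}) and (\ref{commE}), both matrices $\m X=\m\Pi\m E_{\pm\Omega'}\m\Pi$ satisfy $\m X^2\approx\m X$. By (a), (c), (\ref{tr-arc}), and the evenness of $\tau$, each of them is $\approx$ a projection of rank $\frac n{2\pi}\int_\Omega\tau+O(L)$. Fact (b) now gives $\nu(\m U^4,\Omega)\le\frac n\pi\int_\Omega\tau+O(L)$. The density $\frac n\pi\tau$ has mass $n$. Hence, for every arc,
\begin{equation}
\label{count4}
\nu(\m U^4,\Omega)=\frac n\pi\int_\Omega\tau(t)\,dt+O(L).
\end{equation}
In particular, an arc of length $O(1/n)$ contains $O(L)$ eigenvalues of $\m U$.

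\smallskip
\emph{Step 2: symmetry under $\lambda\mapsto-\lambda$.}
Let $\m Z=\m\Pi-\cm\Pi$. By (\ref{proj}), $\m Z^2\approx\m I$, so (c) gives a Hermitian involution $\m Z_0\approx\m Z$. By (\ref{nil}), $\cm\Pi\m F\approx\m0$ and $\m F\m\Pi\approx\m0$. Thus $\m Z\m F\approx\m F\approx-\m F\m Z$. Conjugating, and using $\cm Z=-\m Z$, we also get $\m Z\cm F\approx-\cm F\m Z$. Therefore
\begin{equation*}
\m Z_0\m U\m Z_0\approx-\m U,\qquad h(-\m U)\approx\m Z_0h(\m U)\m Z_0 .
\end{equation*}
Fact (b) gives $\nu(-\m U,\Omega)\le\nu(\m U,\Omega')+O(L)$ for moderate $\Omega$. By the last remark of Step 1, $\Omega'$ can be replaced by $\Omega$. Hence, for every arc,
\begin{equation}
\label{sym}
\nu(\m U,\Omega+\pi)=\nu(\m U,\Omega)+O(L).
\end{equation}

\smallskip
\emph{Step 3: the two quarter circles.}
Put $\m\Lambda=e^{-i\pi/4}\m D$ and $\omega=\sigma e^{i\pi/4}$, so that $\m F=\omega\m\Lambda\m G$. The entries of $\m\Lambda$ have arguments in $[-\pi/4,\pi/4]$, and thus $\re\m\Lambda\succeq2^{-1/2}\m I$.

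The real symmetric matrix $\m J=\omega\m G+\overline\omega\,\cm G$ satisfies $\m J^2\approx\m I$, by (\ref{nil}) and (\ref{proj}). Let $\m J_0\approx\m J$ be a Hermitian involution. From (\ref{split}) and (\ref{nil})--(\ref{proj}),
\begin{equation*}
\m U\m J_0\approx\m\Lambda\m\Pi+\cm\Lambda\,\cm\Pi\approx\m\Pi\m\Lambda\m\Pi+\cm\Pi\,\cm\Lambda\,\cm\Pi .
\end{equation*}
The Hermitian part of the last matrix is at least $2^{-1/2}(\m\Pi^2+\cm\Pi{}^2)\approx2^{-1/2}\m I$. So, on a subspace of codimension $O(L)$,
\begin{equation*}
\re(\m w^*\m U\m J_0\m w)\ge\big(2^{-1/2}-O(1/n)\big)\|\m w\|^2 .
\end{equation*}
Intersect this subspace with $\ker(\m J_0\mp\m I)$. By the min-max principle, $\pm\re\m U$ has at least $\dim\ker(\m J_0\mp\m I)-O(L)$ eigenvalues that are at least $2^{-1/2}-O(1/n)$. The two dimensions add up to $n$. Hence all but $O(L)$ eigenvalues $e^{i\phi}$ of $\m U$ satisfy $|\cos\phi|\ge2^{-1/2}-O(1/n)$. Using the last remark of Step 1 again, we conclude that
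\begin{equation}
\label{sparse}
\nu\big(\m U,\pm[\tfrac\pi4,\tfrac{3\pi}4]\big)=O(L).
\end{equation}

\smallskip
\emph{Step 4: the bounds in (\ref{law-U}).}
For an arc $\Omega\subset(-\pi/4,\pi/4)$, (\ref{sym}) and (\ref{sparse}) give
\begin{align*}
\nu(\m U^4,4\Omega)&=\sum_{j=0}^3\nu\big(\m U,\Omega+\tfrac{j\pi}2\big)\\
&=2\nu(\m U,\Omega)+O(L).
\end{align*}
On this arc $\mu(\phi)=\frac2\pi\tau(4\phi)$, so (\ref{count4}) yields $\nu(\m U,\Omega)=n\int_\Omega\mu+O(L)$. The other three quarter circles are covered by (\ref{sym}) and (\ref{sparse}). Thus $\Delta(\m U)=O(L)$.

For $-1<a<1$ the set $\{\cos2\phi>a\}$ consists of two arcs. Integrating over $a$ gives
\begin{equation*}
\Big|\trace\m U^2-n\int_{-\pi}^{\pi}\mu(\phi)\cos2\phi\,d\phi\Big|\le4\Delta(\m U).
\end{equation*}
The integral equals $8/\pi^2$. The lower bound in (\ref{law-U}) now follows from (\ref{tr-square}).

\subsection{Non-normalized case: distribution}
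By (\ref{inverse}), $\m K_s^{-1}$ and $\m U^{-1}$ are contractions whose difference has trace norm at most $2(1-2^{-1/2})<1$. Telescoping gives
\begin{equation*}
|\trace\m K_s^{-m}-\trace\m U^{-m}|\le m,\qquad m\ge1 .
\end{equation*}
Let $|\lambda_j|e^{i\psi_j}$ and $e^{it_j}$, $1\le j\le n$, be the eigenvalues of $\m K_s$ and of $\m U$. By (\ref{moduli}),
\begin{equation*}
0\le\sum_j\big(1-|\lambda_j|^{-m}\big)\le m\sum_j\log|\lambda_j|\le m ,
\end{equation*}
and each term on the left is non-negative. Hence, for every integer $m$,
\begin{equation}
\label{moments}
\Big|\sum_je^{im\psi_j}-\sum_je^{imt_j}\Big|\le2|m| .
\end{equation}

Let $\eta=n^{-1/2}$. Lengthen a given arc $\Omega$ by $\eta$ at both ends, and convolve the indicator of the result with the triangular kernel of mass one on $[-\eta,\eta]$. We obtain a function $\chi$ with $0\le\chi\le1$ that equals $1$ on $\Omega$ and vanishes at distance more than $2\eta$ from $\Omega$. Its Fourier coefficients satisfy
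\begin{equation*}
|m\hat\chi_m|\le\min\big(1,4/(m\eta)^2\big),\qquad m\ne0 .
\end{equation*}
By (\ref{moments}) and (\ref{law-U}),
\begin{align*}
\nu(\m K_s,\Omega)&\le\sum_j\chi(\psi_j)=\sum_j\chi(t_j)+O(1/\eta)\\
&\le n\int_\Omega\mu(\phi)\,d\phi+O(n\eta+L+1/\eta).
\end{align*}
The error is $O(\sqrt n)$. The same bound for the complementary arc gives the reverse inequality. This proves (\ref{law-K}) and completes the proof of Theorem~\ref{th-law}. \qed

\section{Conclusion}
The half-sample offset between the row and column grids removes all the degeneracy of eigenspaces found in the symmetric DTT. For every order, the eight non-symmetric orthonormal transforms have simple spectra, and the eight non-normalized ones have one-dimensional eigenspaces. Their eigenvectors are therefore unique up to scaling, and the arguments of their eigenvalues follow one explicit law. Three questions remain open: whether the non-normalized DCT of types 2, 3, 6, 7 and DST of types 2, 3 are diagonalizable for every $n$; whether the separation in Theorem~\ref{th-simple} can be improved to order $1/n$; and where the order of $\Delta(\m U)$ lies between $\log n$ and $\log^2n$.

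\end{document}
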